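# Small Jigsaw Pieces: Four Latent Variables per Client Recover the Global Causal Order, with One Family of Exceptions

Claude

*Autonomous unpublished manuscript*

## Abstract

In fragmented multi-client causal representation learning, each client observes an unknown linear mixture of a subset of the latent variables and applies soft interventions to that subset. Jigsaw-CRL (Xu and Zhang, 2026) recovers the global latent causal order when both endpoints of every Hasse edge are free of confounding in some client. This can force one client to access all $p$ variables. We determine, graph by graph, how far this requirement can be lowered. For generic parameters, clients of size at most **four** identify the order of every DAG, regardless of its size or in-degree, outside one explicit family. The exceptional DAGs have a connected component in which disjoint trees feed two nodes with $m\ge3$ common parents, and the largest such $m$ forces a client size of exactly $m+2$. The constant four cannot be lowered. Size three suffices for every DAG with one root. This includes the complete DAG, on which every method that assembles block-level fragments needs size $p$.

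## 1 Introduction

Interventional causal representation learning (CRL) infers the causal structure of latent variables from the way their observed mixtures change across environments [2, 3]. Xu and Zhang [1] recently introduced a fragmented version of this problem, in which several clients share one latent linear system and each accesses only part of it. The variables that a client misses act as hidden confounders. Their method, Jigsaw-CRL, groups each client's variables into blocks, orders the blocks, and joins the relations found between singleton blocks.

The guarantee for this method requires every Hasse edge to join two singleton blocks in some client [1, Assumption 3]. That client must contain all common parents of the two endpoints. In a dense system it must therefore be large, and in a complete DAG it must access everything. This leads to the question we study: **how many latent variables must a client access before the global causal order becomes identifiable?**

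We show that confounding, which obstructs block-level assembly, also carries information across clients. Up to a finite ambiguity, each client can measure the correlations between its effective noises. These numbers do not depend on the mixing matrix, so different clients can compare them. For example, the correlation of a confounded pair changes when a third variable is added to the client exactly when that variable is an ancestor of the pair. Such comparisons settle everything except the relation within certain *twin pairs*. An algebraic argument on four variables then resolves a twin pair as soon as anything else is attached to it.

**Our Contributions.** Let $r^*(\mathcal G)$ be the smallest client size at which the order of $\mathcal G$ is generically identifiable. We define a graph parameter $w(\mathcal G)$, which is zero for every connected DAG with at least two confounded pairs.

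**1) Constant-size clients.** Every DAG satisfies $r^*\le\max\{4,w+2\}$ (Theorem 2), and every DAG with one root satisfies $r^*\le3$ (Theorem 1).

**2) Matching lower bounds.** If $w\ge1$, then $r^*\ge w+2$, however many clients there are. Moreover, a six-node DAG has $w=0$ and $r^*=4$ (Theorem 3). This characterizes the DAGs identifiable at each client size $r\ge4$ (Corollary 1).

**3) The cost of block-level assembly.** On the complete DAG, every rule that reads only block partitions and block orders needs a client of size $p$, although $r^*\le3$ (Proposition 1).

**Organization.** Section 2 gives the model and defines twin pairs. Section 3 extracts client-level invariants, and Section 4 assembles them. Section 5 states the lower bounds, and Section 6 concludes. Related work is in Appendix A, the assumptions are discussed in Appendix B, and the remaining appendices contain the proofs.

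## 2 Problem Setup and Twin Structure

This section recalls the model of [1], defines the minimal client size, and describes the graphs that obstruct recovery.

**Notation.** All DAGs have node set $\mathcal V$, with $|\mathcal V|=p$. We write $pa(t)$ and $anc(t)$ for the parents and strict ancestors of $t$, and $Anc(t)=anc(t)\cup\{t\}$. The *order* of a DAG is its ancestral relation. A *root* has no parents, and a set is *ancestral* if it contains the parents of its members. When two DAGs $\mathcal G,\mathcal G'$ are compared, primed quantities belong to $\mathcal G'$.

### 2.1 Problem formulation: minimal client size

**Global latent SEM.** The latent vector satisfies $Z=AZ+E$, where $A_{ij}\in\mathbb R$ is the weight of the edge $j\to i$ of $\mathcal G$ and is zero for non-edges. As in [1], the noise is centered and normalized so that $\mathrm{Cov}(E)=I$. Put $B=(I-A)^{-1}$.

**Clients and interventions.** A *design* is a finite list of nonempty sets $O_1,\dots,O_K\subseteq\mathcal V$, with repetitions allowed. Client $k$ has *size* $|O_k|$ and observes $X_k=G_kZ_{O_k}$, where $G_k$ is unknown and has full column rank.

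For each $t\in O_k$, the client performs one soft intervention. It adds a vector $\Delta a_k^{(t)}$, supported on $pa(t)$, to row $t$ of $A$, and adds $\Delta\sigma_k^{(t)}>-1$ to the variance of $E_t$. Intervention labels are aligned across clients [1, Assumption 1], so we name each node by its label. The *data* are the covariance matrices $C_k^{(0)}$ and $C_k^{(t)}$ of $X_k$ in all regimes, or equivalently their pseudoinverses.

**Definition 1 (Minimal client size).** A design *identifies the order of* $\mathcal G$ if the following holds for every DAG $\mathcal G'$ with a different order: after deleting a Lebesgue-null set from each parameter space, no parameter of $\mathcal G$ gives the same data as a parameter of $\mathcal G'$. We let $r^*(\mathcal G)$ be the least $r$ for which some design with all clients of size at most $r$ does so.

A parameter is *generic* if its edge weights and intervention parameters are algebraically independent over $\mathbb Q$. The mixing matrices are unrestricted. Almost every parameter is generic.

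### 2.2 Effective noises and twin pairs

For $O\subseteq\mathcal V$, call a directed path *$O$-free* if none of its nodes, except possibly the last, lies in $O$. Paths of length zero are included. Let $B^O_{tv}$ be the sum of the weight products of all $O$-free paths from $v$ to $t$, and set
$$\eta^O_t=\sum_v B^O_{tv}E_v .$$
The vector $\eta^O=(\eta^O_t)_{t\in O}$ is the effective noise of [1, Proposition 1]. Its covariance $\Sigma_O$ is positive definite, because for $t\in O$ the noise $E_t$ occurs only in coordinate $t$. Splitting paths at their first node in $O$, or at a node $j$, gives
$$Z_v=\sum_{s\in O}B_{vs}\,\eta^O_s+\mathbf 1\{v\notin O\}\,\eta^O_v, \tag{1}$$
$$\eta^O_t=\eta^{O\cup\{j\}}_t+B^O_{tj}\,\eta^{O\cup\{j\}}_j\qquad(t\in O,\ j\notin O). \tag{2}$$

Distinct nodes $s,t\in O$ are *spouses in $O$* if some node has $O$-free paths to both. Equivalently, $[\Sigma_O]_{st}$ is a nonzero polynomial in the weights. They are *confounded* if they are spouses in $\{s,t\}$. Spouses in any set are confounded.

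**Definition 2 (Twin pair).** For $i\ne j$, let $S=Anc(i)\cup Anc(j)$ and $P=S\setminus\{i,j\}$. The pair $\{i,j\}$ is a *twin pair* if $P$ is ancestral and each node of $P$ has, within $S$, either exactly one child or exactly the two children $i,j$.

The set $P$ is then a union of disjoint trees. Each tree is directed toward one node, its *outlet*, which is a parent of $i$, of $j$, or of both. We split the set $H$ of outlets accordingly into $H_i$ (parents of $i$ only), $H_j$ (parents of $j$ only) and $H_{ij}$ (parents of both). The *width* of the pair is $|H_{ij}|$.

Two paths witnessing a spouse relation in a client $O\subseteq S$ must separate at a node outside $O$ that has two children in $S$. That node lies in $H_{ij}$. Therefore:

> **(T)** No pair in $S$ other than $\{i,j\}$ is confounded, and the client $\{i,j\}\cup H_{ij}$ contains no spouses.

**Definition 3 (Exceptional pair).** A twin pair is *exceptional* if $S$ is an entire connected component of $\mathcal G$ and, possibly after exchanging the names $i$ and $j$, one of the following holds:

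- **(A)** $H_j=\emptyset$ and $i\to j$ is not an edge;
- **(B)** $j\to i$ is an edge, $|H_j|=1$ and $H_i=\emptyset$.

We let $w(\mathcal G)$ be the largest width of an exceptional pair, or $0$ if there is none.

By (T), a connected DAG with $w\ge1$ has exactly one confounded pair.

## 3 Client-level Invariants from Covariance Perturbations

This section finds quantities that different clients can compare although their mixing matrices are unrelated. Fix a client $O$ and drop the index $k$. By (1), $X=T\eta^O$ with $T=G[B]_{O,O}$. Write $Y_t=(\Delta a^{(t)})^\top Z$.

**Lemma 1 (Factorization).** We have $C^{(0)}=T\Sigma_OT^\top$ and
$$D_t:=C^{(t)}-C^{(0)}=T\,(e_t\omega_t^\top+\omega_te_t^\top)\,T^\top,$$
where $\omega_t=\mathrm{Cov}(\eta^O,Y_t)+\tfrac12\big(\mathrm{Var}\,Y_t+\Delta\sigma^{(t)}\big)e_t$.

Each intervention thus reveals two lines, one of which is spanned by a column of $T$. If we knew which one, we would know $\Sigma_O$ up to diagonal scaling. We would then know the *statistics*
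$$\rho^O_{st}=\mathrm{corr}^2(\eta^O_s,\eta^O_t),\qquad \gamma^O_t=1-\frac1{[\Sigma_O]_{tt}\,[\Sigma_O^{-1}]_{tt}} .$$
The second is the squared multiple correlation of $\eta^O_t$ with the other coordinates. The next lemma shows that the choice between the two lines never has to be made.

Write $\mathcal G\sim_r\mathcal G'$ if some generic parameters of the two DAGs give the same data on the design of all nonempty sets of size at most $r$.

**Lemma 2 (Transfer).** Suppose $\mathcal G\sim_r\mathcal G'$, and consider clients of size at most $r$.

1. A polynomial over $\mathbb Q$ in the statistics of these clients vanishes identically for $\mathcal G$ if and only if it does so for $\mathcal G'$. In particular, the two DAGs have the same spouses in each client.
2. If $t$ has no spouse in $O$, then $anc(t)\cap O=anc'(t)\cap O$.

The simplest relation between two clients already has a causal meaning.

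**Lemma 3 (Adding one variable).** Let $s,t$ be confounded and let $j\notin\{s,t\}$. Then $\rho^{\{s,t\}}_{st}=\rho^{\{s,t,j\}}_{st}$ holds identically if and only if $j\notin anc(s)\cup anc(t)$.

This comparison is informative even when each of the two clients consists of a single block.

## 4 Global Ancestral Recovery from Small Clients

Lemma 2 orders every unconfounded pair, and Lemma 3 gives the joint ancestor set of every confounded pair. Together they confine all ambiguity to twin pairs.

**Theorem 1 (Reduction to twin pairs).** Let $r\ge3$. If $\mathcal G\sim_r\mathcal G'$ and the orders differ, then some pair is a twin pair of width at least $r-1$ in both DAGs. In particular, $r^*(\mathcal G)\le3$ if $\mathcal G$ has no twin pair of width at least two, and hence whenever $\mathcal G$ has only one root.

No small client can remove the confounding of a wide twin pair. With four variables, however, its relation can be read from its effect on any further node of the same component.

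**Theorem 2 (Four variables suffice).** Let $r\ge4$. If $\mathcal G\sim_r\mathcal G'$ and the orders differ, then some pair is exceptional and of width at least $r-1$ in both DAGs. Consequently, every DAG satisfies
$$r^*(\mathcal G)\le\max\{4,\ w(\mathcal G)+2\}.$$

## 5 Matching Lower Bounds

Neither term of the maximum in Theorem 2 can be reduced.

**Theorem 3 (Lower bounds).**

1. If $w(\mathcal G)\ge1$, then $r^*(\mathcal G)\ge w(\mathcal G)+2$.
2. The six-node DAG with edges
$$h_1\to i,\quad h_1\to j,\quad h_2\to i,\quad h_2\to j,\quad g\to i,\quad u\to j,\quad j\to i$$
has $w=0$ and $r^*=4$.

With Gaussian noise, equal covariances give equal distributions, so these bounds apply to every use of the observations. Theorems 2 and 3 together answer the question of Section 1.

**Corollary 1 (Exact characterization).** For every $r\ge4$ and every DAG $\mathcal G$, clients of size at most $r$ can identify the order of $\mathcal G$ if and only if $w(\mathcal G)\le r-2$. The same statement is false for $r=3$.

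For example, let $m\ge3$ roots each point to both $i$ and $j$. Then $r^*=m+2=p$, so one client must access everything. Attaching a single child to $i$ lowers $r^*$ to at most four, for every $m$.

The final result shows that no better assembly of the fragments in [1] can achieve these bounds.

**Proposition 1 (Limit of block-level assembly).** Let $\mathcal G$ be the complete DAG on $p\ge3$ nodes, and let $\mathcal G'$ reverse the edge between its last two nodes. For generic weights, every client $O\ne\mathcal V$ has the same block partition and block-level order in both DAGs. Nevertheless, $r^*(\mathcal G)\le3$.

## 6 Conclusion

The client size needed by Jigsaw-CRL can be as large as the whole system, while the size needed for generic identifiability is at most four outside an explicit family. On that family we determined the size exactly. These are population-level results, and the upper bound uses $O(p^4)$ clients in the non-exceptional case. We leave open the optimal number of clients, efficient finite-sample recovery, and the classification at sizes two and three.

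## References

[1] H. Xu and C. Zhang. Jigsaw-CRL: Recovering global latent causal order from fragmented multi-client interventions. arXiv:2608.28991, 2026.

[2] C. Squires, A. Seigal, S. Bhate and C. Uhler. Linear causal disentanglement via interventions. ICML, 2023.

[3] S. Buchholz, G. Rajendran, E. Rosenfeld, B. Aragam, B. Schölkopf and P. Ravikumar. Learning linear causal representations from interventions under general nonlinear mixing. NeurIPS, 2023.

[4] P. Leyes Carreno, C. Meroni and A. Seigal. Linear causal disentanglement via higher-order cumulants. arXiv:2407.04605, 2024.

[5] D. Rothenhäusler, C. Heinze, J. Peters and N. Meinshausen. backShift: Learning causal cyclic graphs from unknown shift interventions. NeurIPS, 2015.

[6] D. Xu, A. Hyvärinen and S. Magliacane. Causal discovery for linear models with latent confounding via multi-domain identifiable representation learning. arXiv:2610.28134, 2026.

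[7] M. Drton, R. Foygel and S. Sullivant. Global identifiability of linear structural equation models. Annals of Statistics, 2011.

[8] C. Mayo-Wilson. The limits of piecemeal causal inference. British Journal for the Philosophy of Science, 2014.

[9] A. Hyttinen, F. Eberhardt and P. O. Hoyer. Causal discovery of linear cyclic models from multiple experimental data sets with overlapping variables. UAI, 2012.

[10] P. M. Faller, L. C. Vankadara, A. A. Mastakouri, F. Locatello and D. Janzing. Self-compatibility: Evaluating causal discovery without ground truth. arXiv:2307.09552, 2023.

[11] E. Jahn and D. Janzing. Evaluating bivariate causal statements based on mutual compatibility. arXiv:2606.00278, 2026.

[12] S. Sullivant. *Algebraic Statistics*. American Mathematical Society, 2018.

## Appendix A. Related Work

**Interventional CRL.** The closest work is [1], from which we take the model and the marginalization formula. It extends the precision-difference approach of [2] to fragmented clients. Lemma 1 is a factored, covariance form of the rank-two perturbation in [1, Lemma 1], and the two-node case of Lemma 2(2) is contained in [1, Theorem 1]. The rank-one change of the mixing matrix under a single-node intervention is also used in [4], with non-Gaussian noise. In contrast to these works, we compare numerical invariants across clients.

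**Latent confounding.** Covariance differences are used to remove hidden confounding in [5], and dependent noises are recovered from multiple domains in [6]. Both observe the causal variables directly, so the unmixing matrix gives the graph. Here that step is lost to the unknown $G_k$. Case (A) of our lower bound is a version of the classical non-identifiability of a directed edge parallel to a bidirected one; see [7]. Separating generic models by their polynomial relations is standard in algebraic statistics [12].

**Overlapping variable sets.** Mayo-Wilson [8] studies what is lost when only a few variables are measured together, and Hyttinen et al. [9] give identifiability conditions for overlapping experiments. Compatibility between marginal causal models is used to evaluate causal claims in [10, 11]. We apply the same principle, but our clients share no coordinates or scales, only intervention labels.

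## Appendix B. Discussion of Assumptions

**Genericity.** Our upper bounds ask for generic edge weights as well as generic interventions, which goes beyond the explicit condition in [1, Assumption 2]. The lower bounds survive the deletion of arbitrary null sets, so no genericity condition avoids them.

**Designs.** The upper bounds use every set of size at most $r$ as a client. We do not claim that a large client can replace its subsets.

**Client-specific interventions.** As in [1], clients that target the same node may perturb it differently. The lower bounds use this freedom.

## Appendix C. Proofs of Lemmas 1–3

**Proof of Lemma 1.** The intervention leaves the parents of $t$ unchanged. It therefore amounts to replacing $E_t$ by $\tilde E_t+Y_t$ in $Z=BE$, where $\tilde E_t$ has variance $1+\Delta\sigma^{(t)}$ and is uncorrelated with the other noises. In $X=T\eta^O$, only coordinate $t$ of $\eta^O$ changes.

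Since $Y_t$ does not involve $E_t$, the covariance of this coordinate with $\eta^O_s$, for $s\ne t$, grows by $\mathrm{Cov}(\eta^O_s,Y_t)$. Its variance grows by $2\,\mathrm{Cov}(\eta^O_t,Y_t)+\mathrm{Var}\,Y_t+\Delta\sigma^{(t)}$. ∎

**Proof of Lemma 2.** Fix generic parameters with equal data.

*Part 1.* Generically $\omega_t\neq0$, so the quadratic form of $D_t$ is a nonzero product of two linear forms. By unique factorization, $Te_t$ is proportional to $T'e_t$ or to $T'\omega'_t$. Hence $T=T'W\Lambda$, where $\Lambda$ is diagonal and column $t$ of $W$ is $e_t$ or $\omega'_t$. Both matrices are invertible, because $T$ has full column rank. Equality of the observational covariances gives
$$\Lambda\Sigma_O\Lambda=W^{-1}\Sigma'_OW^{-\top}.$$

Suppose a polynomial $f$ vanishes on the statistics of $\mathcal G$. The statistics are invariant under diagonal scaling, so $f$ vanishes on the statistics computed from the matrices $W^{-1}\Sigma_O'W^{-\top}$. With the column choices fixed, this is a rational equation over $\mathbb Q$ in the parameters of $\mathcal G'$. It holds at a generic point, so it holds identically.

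Now set every $\Delta a$ to $0$ and every $\Delta\sigma$ to $2$. Then $\omega'_t=e_t$ and $W=I$ in every client, so $f$ vanishes on the statistics of $\mathcal G'$. The converse is symmetric. Taking $f=\rho^O_{st}$ gives the assertion about spouses.

*Part 2.* By (1),
$$Y_t=\sum_{s\in O}\delta_s\eta_s^O+\sum_{v\in pa(t)\setminus O}\Delta a^{(t)}_v\eta^O_v,\qquad \delta_s=\sum_{v\in pa(t)}\Delta a^{(t)}_vB_{vs}.$$
The polynomial $\delta_s$ is nonzero exactly when $s\in anc(t)$.

Each noise in the second sum has an $O$-free path to $t$. Since $t$ has no spouse, it occurs in no other coordinate of $\eta^O$. Thus $\omega_t-\Sigma_O\delta$ is a multiple of $e_t$. So is $\Sigma_O^{-1}e_t$, again because $t$ has no spouse. Using $T^\top (C^{(0)})^\dagger T=\Sigma_O^{-1}$, we obtain
$$D_t\,(C^{(0)})^\dagger\,Te_s=\delta_s\,Te_t\qquad(s\ne t). \tag{3}$$
By Part 1, the same formula holds in $\mathcal G'$.

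If $s\notin anc(t)$ and $s\ne t$, then $D_t(C^{(0)})^\dagger$ annihilates $Te_s$, and hence $T'e_s$ or $T'\omega'_s$. So
$$(e_t\omega_t'^\top+\omega'_te_t^\top)\,\Sigma_O'^{-1}\,q=0\quad\text{for }q=e_s\text{ or }q=\omega'_s.$$
By genericity this is an identity. Setting $\Delta a^{(s)}=0$ and $\Delta\sigma^{(s)}=2$ reduces the second case to the first, without changing $\omega_t'$. The first case gives $\delta'_s\equiv0$, so $s\notin anc'(t)$. The converse is symmetric. ∎

**Proof of Lemma 3.** Let $O=\{s,t\}$. If $j$ is an ancestor of neither node, the identity follows from (2).

Otherwise take positive weights. A path from $j$, stopped when it first meets $O$, shows that $B^O_{sj}$ or $B^O_{tj}$ is positive. Multiply the weights of the edges leaving $j$ by $\lambda$, and those of the edges entering $j$ by $1/\lambda$. This leaves $\rho^{\{s,t,j\}}_{st}$ unchanged. In $\eta^O$, it multiplies the coefficients of $E_j$ by $\lambda$ and fixes all others.

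As $\lambda\to\infty$, the statistic $\rho^O_{st}$ therefore tends to $0$ or $1$. At $\lambda=1$ it lies strictly between them. So it depends on $\lambda$, and the identity fails. ∎

## Appendix D. Proof of Theorem 1

Lemmas 2 and 3 give three facts.

- **(F1)** The two DAGs have the same confounded pairs.
- **(F2)** Their orders agree on every unconfounded pair.
- **(F3)** If $s,t$ are confounded, then $Anc(s)\cup Anc(t)=Anc'(s)\cup Anc'(t)$.

After exchanging the DAGs if necessary, some node $i$ satisfies $anc(i)\not\subseteq anc'(i)$. Choose the first such node in a topological order of $\mathcal G$. Take $j\in anc(i)\setminus anc'(i)$, and put $P=anc'(i)$ and $S=P\cup\{i,j\}$.

**Step 1: the ancestors of $i$.** By (F2), $i$ and $j$ are confounded. By (F3),
$$j\in anc'(l)\quad\text{for every }l\ne j\text{ confounded with }i. \tag{4}$$
Two different choices of $j$ would thus be ancestors of each other in $\mathcal G'$, so $j$ is unique. Also, no $l\in P$ is confounded with $i$, since (4) would give $j\in anc'(i)$. By (F2), $P\subseteq anc(i)$, and hence $Anc(i)=S$.

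By (F3), $S$ is the joint ancestor set of $i,j$ in both DAGs. The set $P$ is ancestral in $\mathcal G'$ by definition. It is ancestral in $\mathcal G$ because the choice of $i$ gives $anc(v)\subseteq anc'(v)\subseteq P$ for $v\in P$.

**Step 2: the pair is a twin pair in both DAGs.** Suppose that in $\mathcal G$ a node $v\in P$ has two children $s,t\in S$ with $\{s,t\}\ne\{i,j\}$. Since $P$ is ancestral, we can name them so that $s\in P$ and $s$ is not a descendant of $t$. The edge $v\to s$ and a path from $v$ through $t$ to $i$ then confound $s$ with $i$. This contradicts Step 1, so $\{i,j\}$ is a twin pair in $\mathcal G$.

Two children of one node in $\mathcal G'$ are confounded. If both lie in $S$, then (F1) and (T) force them to be $i$ and $j$. So $\{i,j\}$ is also a twin pair in $\mathcal G'$.

By (T) and (F2), the orders agree on $P$. In both DAGs a node has at most one child in $P$, namely its nearest descendant there. The trees, their roots and their outlets are therefore the same. Since $P$ is ancestral and $j\notin anc'(i)=P$, we also have
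$$j\to i\text{ is an edge of }\mathcal G,\qquad pa'(i)=H. \tag{5}$$

**Step 3: the width.** Suppose the width is at most $r-2$ in one of the DAGs. By (T), some client of size at most $r$ contains $i,j$ and has no spouses. Lemma 2(2) then contradicts $j\in anc(i)\setminus anc'(i)$.

For the last assertion of the theorem, delete the non-generic parameters in Definition 1. The trees of distinct outlets contain distinct roots, so a DAG with one root has no twin pair of width two or more. ∎

## Appendix E. Proof of Theorem 2

We keep the notation of Appendix D. The pair $\{i,j\}$ has width at least $r-1\ge3$ in both DAGs. It remains to show that it is exceptional, which we do through three claims.

*Claim 1.* The only node confounded with $i$ is $j$.

*Claim 2.* The set $S$ is a connected component of both DAGs.

*Claim 3.* Condition (A) or (B) holds in each DAG, up to exchanging names.

The bound on $r^*$ then follows by taking $r=\max\{4,w(\mathcal G)+2\}$.

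### E.1 Proof of Claim 1

Suppose that $l\ne j$ is confounded with $i$. By (T), $l\notin S$. Write $\eta_i,\eta_j,\eta_l$ for the effective noises of the client $\{i,j,l\}$. As $S$ is ancestral, $\eta_i$ and $\eta_j$ are also the effective noises of $\{i,j\}$. For roots $h\in P$, consider
$$\rho=\rho^{\{i,l\}}_{il},\qquad \rho_h=\rho^{\{i,l,h\}}_{il},\qquad \gamma=\gamma^{\{i,j,l\}}_i .$$

All statistics are evaluated at the fixed generic parameters. By Lemma 2(1), sending each statistic of $\mathcal G'$ to the same statistic of $\mathcal G$ defines an isomorphism of the fields they generate. Extend it to an embedding $\phi$ into $\mathbb C$ of the algebraic closure of the first field. We use two algebraically closed subfields of $\mathbb C$:

- $\mathbb K$ is the algebraic closure of the field generated by the $\mathcal G'$-statistics of clients containing both $i$ and $j$;
- $\mathbb F$ is the algebraic closure of the field generated by the weights of $\mathcal G$ other than $a:=A_{ij}$.

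The number $a$ is transcendental over $\mathbb F$. If $j\in O$, no $O$-free path uses the edge $j\to i$. Hence $\phi(\mathbb K)\subseteq\mathbb F$.

**Step 1: in $\mathcal G'$, one square root determines every $\rho'_h$.** Work in $\mathcal G'$, and scale $\eta_i,\eta_j,\eta_l$ to unit variance. Their correlations $c_{ij},c_{il},c_{jl}$ lie in $\mathbb K$. Let $x,y,z$ be their coefficients on $E_h$. Lemma 4 (Appendix H) gives $x,y\in\mathbb K$, and (5) gives $x\ne0$.

By (2), adding the root $h$ to a client deletes $E_h$ from the other effective noises. So the $\mathcal G'$-value $\kappa\in\mathbb K$ of $\rho_{il}^{\{i,j,l,h\}}$ satisfies
$$(c_{il}-xz)^2=\kappa\,(1-x^2)(1-z^2).$$
As a quadratic in $z$, this has leading coefficient $x^2+\kappa(1-x^2)>0$. Thus $z\in\mathbb K$.

Since $j\notin anc'(i)$, equation (2) shows that the effective noises of $\{i,l\}$ are proportional to $\eta_i$ and $\eta_l+b\eta_j$, for some real $b$. Therefore
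$$\rho'=\frac{(c_{il}+bc_{ij})^2}{1+2bc_{jl}+b^2},\qquad
\rho'_h=\frac{\big(c_{il}+bc_{ij}-x(z+by)\big)^2}{(1-x^2)\big(1+2bc_{jl}+b^2-(z+by)^2\big)}\in\mathbb K(b).$$
Here $\rho'>0$ because $i,l$ are confounded.

Let $\beta_j\eta_j+\beta_l\eta_l$ be the projection of $\eta_i$ onto the span of $\eta_j,\eta_l$. Its coefficients lie in $\mathbb K$, and its variance is $\gamma'=\beta_jc_{ij}+\beta_lc_{il}\ge\rho'$. Up to sign, the tangent of its angle with $\eta_l+b\eta_j$ is
$$\xi'=\sqrt{1-c_{jl}^2}\;\frac{\beta_j-b\beta_l}{c_{il}+bc_{ij}},\qquad\text{so that}\qquad \xi'^2=\frac{\gamma'}{\rho'}-1 .$$
The fraction is a Möbius function of $b$ with determinant $-\gamma'\ne0$. Hence $b\in\mathbb K(\xi')$, and so $\rho'_h\in\mathbb K(\xi')$. Applying $\phi$ and writing $\xi=\phi(\xi')$, we get
$$\xi^2=\gamma/\rho-1,\qquad \rho_h\in\mathbb F(\xi)\quad\text{for every root }h\in P. \tag{6}$$

**Step 2: in $\mathcal G$, this square root is not rational in $a$.** Now work in $\mathcal G$, without rescaling. By (2), the effective noises of $\{i,l\}$ are $\eta_i+a\eta_j$ and $N=\eta_l+B^{\{i,l\}}_{lj}\eta_j$. None of $\eta_i,\eta_j,N$ involves $a$.

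Let $\Omega$ be the covariance matrix of $(\eta_i,\eta_j)$, let $\ell\in\mathbb R^2$ be the covariance of this pair with $N$, and let $n=\mathrm{Var}\,N$. Then
$$\rho=\frac{L^2}{nQ},\qquad L=(1,a)\,\ell\ne0,\qquad Q=(1,a)\,\Omega\,(1,a)^\top .$$

Suppose $\xi\in\mathbb F(a)$. Then $\gamma nQ-L^2=(\xi L)^2$ is the square of an affine polynomial in $a$, so $\det(\gamma n\Omega-\ell\ell^\top)=0$. Since $\gamma>0$, this says that $\gamma$ equals $\tilde\gamma=\ell^\top\Omega^{-1}\ell/n$, the squared multiple correlation of $N$ with $(\eta_i,\eta_j)$.

Let $d>0$ be the determinant of the correlation matrix of $(\eta_i,\eta_j,N)$. The pairs $(\eta_j,N)$ and $(\eta_j,\eta_l)$ have the same span, so
$$1-\gamma=\frac d{1-\mathrm{corr}^2(\eta_j,N)},\qquad 1-\tilde\gamma=\frac d{1-\mathrm{corr}^2(\eta_i,\eta_j)} .$$
Thus $\mathrm{corr}^2(\eta_j,N)=\mathrm{corr}^2(\eta_i,\eta_j)$, and by genericity this is an identity in the weights. The left side does not involve the edges entering $i$. The right side is not identically zero, but vanishes when those edges have weight zero. This is a contradiction, so $\xi\notin\mathbb F(a)$.

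The field $\mathbb F(\xi)\cap\mathbb F(a)$ contains $\mathbb F(\rho)=\mathbb F(\xi^2)$ and does not contain $\xi$. As $\mathbb F(\xi)$ has degree at most two over $\mathbb F(\rho)$, the intersection is $\mathbb F(\rho)$. Every statistic of $\mathcal G$ lies in $\mathbb F(a)$, so (6) gives
$$\rho_h\in\mathbb F(\rho)\quad\text{for every root }h\in P. \tag{7}$$

**Step 3: three common parents contradict (7).** Let $v_h\in\mathbb R^2$ be the coefficient vector of $E_h$ in $(\eta_i,\eta_j)$, and let $\zeta_h$ be its coefficient in $N$. With $M_h=(1,a)v_h$, we have
$$\rho_h=\frac{(L-\zeta_hM_h)^2}{(n-\zeta_h^2)(Q-M_h^2)} .$$
We show that $v_h$ lies on one of two fixed lines: the span of $\ell$, or its orthogonal complement for the inner product $\Omega^{-1}$.

If $L=\zeta_hM_h$, then $v_h$ lies on the first line. Otherwise $\rho_h\ne0$. The quadratics $Q$ and $Q-M_h^2$ come from positive definite matrices, so they have no real zeros. The displayed fractions for $\rho$ and $\rho_h$ are therefore in lowest terms, and both have degree two in $a$.

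Degrees multiply under composition, so (7) makes $\rho_h$ a Möbius function of $\rho$. Comparing denominators shows that $Q-M_h^2$ is a linear combination of $Q$ and $L^2$. Hence $v_hv_h^\top$ is a linear combination of $\Omega$ and $\ell\ell^\top$. In real coordinates where $\Omega=I$ and $\ell$ lies on the first axis, $v_hv_h^\top$ is diagonal. So $v_h$ lies on an axis, as asserted.

Finally, choose three outlets $g\in H_{ij}$ and a root $h$ in the tree of each. The vectors $v_h=B_{gh}(A_{ig},A_{jg})^\top$ are nonzero and pairwise non-parallel, by genericity. They cannot lie on two lines. ∎

### E.2 Proof of Claim 2

An edge of $\mathcal G$ from $v\in S\setminus\{i\}$ to $l\notin S$, together with a path from $v$ to $i$, would confound $l$ with $i$. Claim 1 excludes this.

Suppose $i\to l$ is an edge of $\mathcal G$. Every path from $S$ to $l$ passes through $i$, so $l$ has no spouse in $\{i,j,l\}$. Lemma 2(2) gives $j\in anc'(l)$. In $\mathcal G'$, a path from $j$ to $l$ avoids $i$, since $j\notin anc'(i)$. A common parent of $i$ and $j$ then confounds $i$ with $l$, which Claim 1 again excludes.

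Thus $S$ is a component of $\mathcal G$. Every pair with exactly one node in $S$ is unconfounded and unrelated in $\mathcal G$. By (F2) it is unrelated in $\mathcal G'$, so $S$ is also a component of $\mathcal G'$. ∎

### E.3 Proof of Claim 3

**Step 1: $|H_j|\le1$.** Suppose $g_1,g_2\in H_j$ are distinct, and let $h$ be a third outlet. Consider the clients $\{i,g_1,g_2\}$ and $\{i,g_1,g_2,h\}$. By (T), they contain no spouses in either DAG.

For $g\in\{g_1,g_2\}$, we have $\eta^O_g=Z_g$, and the noises in $Y_g$ occur in no other coordinate of $\eta^O$. So $\omega_g$ is a multiple of $e_g$, and the range of $D_g$ is spanned by $Te_g$. For any nonzero $b$ in this range, (3) with $t=i$ gives
$$\frac{\|D_i(C^{(0)})^\dagger b\|^2}{b^\top(C^{(0)})^\dagger b}=\delta_g^2\,\mathrm{Var}(Z_g)\,\|Te_i\|^2 .$$
The data of each client therefore determine the ratio $\delta_{g_1}^2\mathrm{Var}(Z_{g_1})\big/\big(\delta_{g_2}^2\mathrm{Var}(Z_{g_2})\big)$.

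In $\mathcal G$, we have $\delta_g=\Delta a^{(i)}_jA_{jg}$, so the two clients obtain the same ratio. In $\mathcal G'$, (5) gives $\delta'_g=\Delta a^{(i)}_g$. These are separate generic parameters in the two clients, so the ratios differ. This is a contradiction.

**Step 2: $H_j\ne\emptyset$ implies $H_i=\emptyset$.** Suppose $u\in H_j$ and $g\in H_i$. By (T), (F2) and (5), in both DAGs $g$ is a parent of $i$ and not of $j$. For $U\subseteq H$, write
$$\rho_U=\rho_{ij}^{\{i,j\}\cup U},\qquad V_U=\mathrm{Var}\,\eta_i^{\{i,j\}\cup U}=1+\sum_{h\in H\setminus U}A_{ih}^2\,\mathrm{Var}\,Z_h .$$
Adding $g$ to $U$ changes only this variance among the three terms defining $\rho_U$. So in either DAG,
$$\frac{\rho_\emptyset}{\rho_{\{g\}}}=1-\frac{A_{ig}^2\,\mathrm{Var}\,Z_g}{V_\emptyset},\qquad
\frac{\rho_{\{u\}}}{\rho_{\{g,u\}}}=1-\frac{A_{ig}^2\,\mathrm{Var}\,Z_g}{V_{\{u\}}}.$$
The two ratios agree exactly when $u$ is not a parent of $i$. This holds in $\mathcal G$ and fails in $\mathcal G'$, contradicting Lemma 2(1).

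Steps 1 and 2 show that $\mathcal G$ satisfies (A) or (B).

**Step 3: the second DAG.** By (5), $H'_j=\emptyset$. If $i\to j$ is not an edge of $\mathcal G'$, then (A) holds there.

Otherwise every outlet is an ancestor of $j$ in $\mathcal G'$. By (T) and (F2), $pa(j)=H$ in $\mathcal G$. So (5) also holds after exchanging both the DAGs and the nodes $i,j$, and Step 1 gives $|H'_i|\le1$. Thus $\mathcal G'$ satisfies (A) or (B) with the names exchanged. ∎

## Appendix F. Proof of Theorem 3

We treat three cases together. In each we construct a DAG $\mathcal G'$ with a different order.

- **Case A.** For an exceptional pair of type (A) and width $m\ge1$, add or delete the edge $j\to i$.
- **Case B.** For an exceptional pair of type (B) and width $m\ge1$, exchange the nodes $i$ and $j$.
- **Case C.** For the six-node DAG, put $m=2$ and replace $j\to i$ by $u\to i$.

In every case the two DAGs differ only in edges entering the twins, and each twin has the same ancestors in $P$ in both. Moreover, in either DAG, at most one outlet is an ancestor of a given twin without being its parent.

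Fix any design whose clients have size at most $m+1$. We show that it does not separate $\mathcal G$ from $\mathcal G'$.

**Step 1: common coordinates for the data.** In a client $O$, let $\tau_t$ be the standard deviation of $\eta_t^O$. Put
$$\tilde T=T\,\mathrm{diag}(\tau),\qquad q_{ts}=[\omega_t]_s/(\tau_s\tau_t).$$
By Lemma 1, the client's data are determined by $\tilde T$, the correlations of $\eta^O$, and the $q_{ts}$.

For a twin $t$, the variable $Y_t$ equals $\sum_{g\in H\cap anc(t)}\mu_{tg}Z_g$ plus a multiple of the other twin's noise $E_{\bar t}$. Let $\pi$ map a parameter of $\mathcal G$ to the following list:

- **(a)** the weights of edges not entering a twin, and the vectors $\Delta a$ of all other targets;
- **(b)** in Cases A and B, the weights of the edges from $H$ to the twins; in Case C, the five correlations $\mathrm{corr}(\eta_i^O,\eta_j^O)$ with $\{i,j\}\subseteq O$ and $|O|\le3$;
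- **(c)** for each client and each twin $t$ in it, the numbers $\mu_{tg}/\tau_t$ for those $g\in H\cap anc(t)$ whose tree meets the client, and also $q_{t\bar t}$ if the client contains the other twin $\bar t$;
- **(d)** all matrices $\tilde T$ and all numbers $q_{tt}$.

Define $\pi'$ in the same way for $\mathcal G'$. In Case B, match the weights in (b) through the exchange of $i$ and $j$.

We check that equal lists give equal data. Correlations and $q$'s between different components vanish, and those between two distinct non-twins depend only on (a).

Next let $t\in O$ be a twin, and let $s\in O$ lie in the tree of $g$. Every path from $Anc(s)$ to $t$ passes through $s$. So $\eta_s^O$ and $\eta_t^O$ are uncorrelated, and $q_{st}=0$. Also
$$q_{ts}=\frac{\mu_{tg}}{\tau_t}\cdot\frac{\mathrm{Cov}(Z_g,\eta_s^O)}{\tau_s}$$
if $g\in anc(t)$, and $q_{ts}=0$ otherwise. This is determined by (a) and (c).

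It remains to consider the correlation between the twins in a client containing both. In Case C it is listed. In Cases A and B it is determined by (a) and (b), because it does not involve the edge between the twins and is symmetric under exchanging them.

**Step 2: the maps are submersions at points with a common image.** First consider (a) and (b). In Cases A and B these are coordinates, and we give them equal positive values.

In Case C, reparametrize the six weights from $H$ to the twins in $\mathcal G$ by the corresponding correlations $x_v=\mathrm{corr}(\eta_i^{\{i,j\}},E_v)$ and $y_v=\mathrm{corr}(\eta_j^{\{i,j\}},E_v)$. For $k=1,2$, put
$$z_k=x_{h_k}y_{h_k},\qquad n_k=\big[(1-x_{h_k}^2)(1-y_{h_k}^2)\big]^{-1/2}.$$
The five correlations in (b) are
$$z_1+z_2,\qquad z_2n_1,\qquad z_1n_2,\qquad \frac{z_1+z_2}{\sqrt{1-x_g^2}},\qquad \frac{z_1+z_2}{\sqrt{1-y_u^2}} .$$
Take positive weights with $x_{h_k}\ne y_{h_k}$. Then $(z_1,z_2,n_1,n_2,x_g,y_u)$ are local coordinates. The derivative with respect to $(z_1,n_1,n_2,x_g,y_u)$ is triangular with nonzero diagonal. For $\mathcal G'$, take the same six weights and $A'_{iu}=0$. This gives the same five values, again with rank five.

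Next fix the weights and consider (c). For each client and twin $t$, these entries are linear in that client's vector $\Delta a^{(t)}$. The map from $\Delta a^{(t)}$ to $(\mu_{tg})_{g\in H\cap anc(t)}$ is onto. Indeed, the one possible non-parent outlet is controlled by the entry for $\bar t$, and every other outlet by its own entry.

If the client contains both twins, it has at most $m-1$ other nodes. It therefore misses the whole tree of some outlet $g^*$ whose weights to both twins are positive. Changing $\Delta a^{(t)}_{g^*}$ changes $q_{t\bar t}$ and no other entry of (c). Hence the entries of (c) can take arbitrary values.

Finally consider (d). With the preceding parameters fixed, $G_k\mapsto\tilde T$ is a diffeomorphism of the set of full-column-rank matrices. Each $q_{tt}$ is a strictly increasing affine function of its own $\Delta\sigma$, so it can take any sufficiently large value in both DAGs.

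The derivatives of $\pi$ and $\pi'$ are thus block triangular with surjective diagonal blocks, at two points with the same image.

**Step 3: null sets do not help.** In suitable local coordinates, a submersion is a projection. Given null sets in the two parameter spaces, Fubini's theorem shows that almost every point near the common image has a preimage outside the null set in each space. These preimages give equal data. So the design does not identify the order, and $r^*\ge m+2$.

In Case C, the DAG is connected and its only confounded pair is $\{i,j\}$. Both $H_i$ and $H_j$ are nonempty, so $w=0$. Theorem 2 then gives $r^*=4$. ∎

## Appendix G. Proof of Proposition 1

In [1], the blocks of a client are the strongly connected components of its mixed graph, with bidirected edges traversable both ways. The block-level order is induced by ancestry. At generic weights, the bidirected edges are the spouse pairs.

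Let $i,j$ be the last two nodes. In both DAGs, two nodes of $O$ are spouses exactly when some node outside $O$ precedes both. If $O$ contains at most one of $i,j$, the two mixed graphs therefore coincide.

If $O$ contains both, it misses a common parent of them, so they are spouses. The two mixed graphs then differ only in the direction of an edge parallel to a bidirected edge. This changes neither the blocks nor their order.

The complete DAG has one root, so Theorem 1 gives $r^*\le3$. ∎

## Appendix H. Auxiliary Lemma

**Lemma 4 (Root coefficients).** Let $\{i,j\}$ be a twin pair of width at least three, with generic weights, and let $R$ be the set of roots in $P$. For $h\in R$, put
$$x_h=\mathrm{corr}(\eta^{\{i,j\}}_i,E_h),\qquad y_h=\mathrm{corr}(\eta^{\{i,j\}}_j,E_h).$$
These numbers are algebraic over the field generated by the statistics $\rho_U=\rho_{ij}^{\{i,j\}\cup U}$ with $U\subseteq R$ and $|U|\le2$.

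**Proof.** Let $c$ be the correlation of the twins in the client $\{i,j\}$, so that $c^2=\rho_\emptyset$. Define
$$c_U=c-\sum_{h\in U}x_hy_h,\qquad u_U=1-\sum_{h\in U}x_h^2,\qquad v_U=1-\sum_{h\in U}y_h^2 .$$
By (2), the vector $(x,y)$ solves the polynomial system
$$c_U^2=\rho_U\,u_Uv_U\qquad(1\le|U|\le2),$$
in which we regard $c$ and the $\rho_U$ as coefficients. A solution at which the Jacobian has full column rank is algebraic over the coefficient field. So it suffices to prove this rank condition.

Each $c_U$ is nonzero, since the width is at least three. At the solution, the row of the Jacobian indexed by $U$ is $-2c_U$ times the linear form
$$\lambda_U=\sum_{h\in U}\Big(y_h\,dx_h+x_h\,dy_h-\frac{c_U}{u_U}\,x_h\,dx_h-\frac{c_U}{v_U}\,y_h\,dy_h\Big).$$
The minors of these forms are real-analytic functions of the weights and are algebraic over $\mathbb Q(A)$. A nonzero function of this kind cannot vanish at a generic point, because its minimal polynomial has a nonzero constant term. It is therefore enough to find one choice of weights with full rank.

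Start from generic weights, and multiply those from $H$ to the twins by $\varepsilon$. Then
$$c=O(\varepsilon^2),\qquad x_h=\varepsilon\bar x_h+O(\varepsilon^3),\qquad y_h=\varepsilon\bar y_h+O(\varepsilon^3),$$
where $(\bar x_h,\bar y_h)=B_{gh}(A_{ig},A_{jg})$ and $g$ is the outlet of the tree containing $h$. Put $s_h=\bar x_h\bar y_h$ and $\psi_h=\bar x_h\,dx_h+\bar y_h\,dy_h$. For distinct roots $h,k$, as $\varepsilon\to0$,
$$\varepsilon^{-1}\lambda_{\{h\}}\to\bar y_h\,dx_h+\bar x_h\,dy_h,\qquad
\varepsilon^{-3}\big(\lambda_{\{h,k\}}-\lambda_{\{h\}}-\lambda_{\{k\}}\big)\to s_k\psi_h+s_h\psi_k .$$

Consider a vector annihilated by all these limits. At least three roots have $s_h\ne0$. Among them the numbers $\psi_h/s_h$ sum to zero in pairs, so they all vanish. Pairing any other root with one of them gives $\psi_h=0$ for every $h\in R$.

We also have $\bar y_h\,dx_h+\bar x_h\,dy_h=0$, and $\bar x_h^2\ne\bar y_h^2$ by genericity. Hence $dx_h=dy_h=0$ for every $h$. The limiting forms have full rank, and so do the $\lambda_U$ for small $\varepsilon\ne0$. ∎
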